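# A sharp power formula for multi-armed bandit tests against a control

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much power adaptive sampling can add to an A/B/n test that must end within a fixed number of samples. Such truncated tests are the building blocks of frameworks that combine multi-armed bandits with online false discovery rate (FDR) control. Our main contributions are the following.

(i) With $m$ control samples and $n$ samples shared adaptively among $K$ Gaussian treatments, the smallest effect detectable at level $\alpha$ with power $1-\beta$ is essentially
$$z_\alpha\sqrt{1/m+1/n}+z_\beta\sqrt{1/m+K/n}.$$
This is a lower bound for every bandit test at every sample size. A simple procedure attains it with $K$ extra samples and $\sqrt{2\log(1/\beta)}$ in place of $z_\beta$.

(ii) In every one-parameter exponential family with a known baseline, testing $K$ arms with errors $(\alpha,\beta)$ is asymptotically as hard as testing one arm with errors $(\alpha,\beta^K)$.

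(iii) No bandit test is uniformly more powerful than Dunnett's test when the control size lies between the $\ell_2$ and $\ell_1$ norms of the treatment sizes. For all other proportions, including equal allocation with $K\ge2$, such a bandit test exists once the samples are large enough.

## 1 Introduction

Before an A/B test is launched, someone has to decide how much traffic it may consume. With one treatment, a textbook formula gives the answer. A test of level $\alpha$ detects an effect $\Delta$ with probability $1-\beta$ exactly when $\Delta\ge(z_\alpha+z_\beta)\sigma$, where $\sigma$ is the standard error and $z_\alpha$ is the upper $\alpha$-quantile of the standard normal law.

For experiments with several treatments, Yang, Ramdas, Jamieson and Wainwright [1] proposed to replace the A/B/n test by a multi-armed bandit (MAB) algorithm. The algorithm runs at a level $\alpha_j$ supplied by an online FDR rule and is truncated after $M$ samples. Their proposal raises three questions. (1) Its power guarantee requires $M=\infty$. What is the best power attainable with finite $M$? (2) Online FDR rules can return very small levels. How much traffic does a small $\alpha_j$ cost when sampling is adaptive? (3) In their simulations the bandit is ahead at every truncation time. Can a bandit be guaranteed to do at least as well as the test it replaces, whatever the means are?

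In this paper, we answer these questions, measuring power by the probability of rejecting the null hypothesis. Adaptivity treats the two errors very differently. For false alarms, the $K$ treatments can be made to behave like one pooled arm, so the significance level is paid for once. For missed effects, every arm must be paid for separately, whatever the algorithm. The second fact also prevents a well-allocated A/B/n test from being uniformly improved.

These questions matter equally in multi-arm clinical trials, where the maximal enrollment is written into the protocol and the size of the control group is often fixed in advance.

Section 2 gives the setup and reviews earlier work. Section 3 presents the procedure and all results, and Section 4 evaluates the formulas numerically. Proofs are in Section 5, and Section 6 discusses what remains open.

## 2 Formal setup and benchmarks

There is a control arm $0$ and there are treatments $1,\dots,K$. Except in Section 3.3, a pull of arm $i$ returns an independent $N(\mu_i,1)$ reward, and all the means are unknown. We test
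$$H_0:\ \max_{i\ge1}\mu_i\le\mu_0\qquad\text{against}\qquad H_\Delta:\ \max_{i\ge1}\mu_i\ge\mu_0+\Delta ,$$
where $\Delta>0$. A minimum improvement $\epsilon$, as in [1], is handled by adding $\epsilon$ to the control rewards.

A *bandit test with budget $M$* makes at most $M$ pulls and then accepts or rejects $H_0$. Its choices may depend on past rewards and on external randomness. It has *split budget $(m,n)$* if it makes at most $m$ control pulls and at most $n$ treatment pulls in total. It is an *$(\alpha,\beta,\Delta)$-test* if it rejects with probability at most $\alpha$ throughout $H_0$ and accepts with probability at most $\beta$ throughout $H_\Delta$.

We take $\alpha,\beta\in(0,1/2]$, write $\Phi$ for the standard normal distribution function, and define
$$\sigma_{\rm pool}^2=\frac1m+\frac1n,\qquad \sigma_{\rm arm}^2=\frac1m+\frac Kn,\qquad \zeta_\beta=\sqrt{2\log(1/\beta)} .$$
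Recall that $z_\beta\le\zeta_\beta$, and that $\zeta_\beta-z_\beta\to0$ as $\beta\to0$.

### 2.1 The non-adaptive benchmark

A deterministic allocation gives some treatment at most $n/K$ pulls. Hold the other treatments at a very low mean and apply the Neyman–Pearson lemma to this treatment and the control. This shows that every such test requires
$$\Delta\ \ge\ z_\alpha\,\sigma_{\rm arm}+z_\beta\,\sigma_{\rm arm}.\tag{1}$$
Dunnett's test [2] attains (1) with $z_\alpha$ replaced by a critical value $c_\alpha\in[z_\alpha,z_{\alpha/K}]$. When $m+n=M$, the smallest value of $\sigma_{\rm arm}$ is $(1+\sqrt K)/\sqrt M$. It is attained by the *square-root rule*, which gives the control $\sqrt K$ times as many samples as each treatment.

### 2.2 Difficulties caused by truncation

Sharp results on bandit testing mostly concern the *expected* number of samples. See Kaufmann, Koolen and Garivier [3] for comparisons with a known threshold, and Degenne and Serré [4] for general identification problems. An expectation allows the experiment to run long on rare paths. Under a hard budget, those paths determine the error probabilities.

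Less is known for hard budgets. Between two simple hypotheses, adaptivity does not improve the trade-off between the error exponents [5]. Castro [6] bounds the signal strength needed for adaptive detection. Kartik, Nayyar and Mitra [7] find the optimal exponent of the miss probability, with second-order refinements, when the false alarm probability is not exponentially small. Both works assume a known baseline, with all remaining arms exactly at that baseline. Imbens et al. [8] test whether any arm exceeds a threshold, using statistics that stay valid under adaptive sampling, including one that pools the arms. To our knowledge, the optimal trade-off between the two errors for $H_0$ against $H_\Delta$ was not known.

On the third question, Imbens, Qin and Wager [9] prove that, for *selecting* the best of three or more Gaussian arms, elimination designs have a strictly better error exponent than uniform sampling on every instance. We will see that testing behaves differently, and our comparison is exact in finite samples.

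## 3 A concrete procedure with matching lower bounds

### 3.1 The minimum detectable effect

The procedure visits the treatments one at a time, and drops each when its cumulative reward falls below a straight line. Visiting arms in this way is a classical idea in sequential search [10]. Our contribution is the choice of the line, which makes the analysis match the lower bound.

> **Algorithm 1: Pooled search, with parameters $m,n,\alpha,\beta$**
>
> Let $h=\zeta_\beta/(2\sigma_{\rm arm})$ and $\gamma=z_\alpha\sigma_{\rm pool}+Kh/n$.
>
> 1. Pull the control $m$ times and let $\widehat\mu_0$ be its sample mean. Set $i=1$ and $x=h$.
> 2. Repeat $n+K$ times:
>    - Pull arm $i$, observe $Y$, and let $x'=x+Y-\widehat\mu_0-\gamma$.
>    - With probability $\min\{1,e^{-2xx'}\}$, drop the arm. In that case, accept $H_0$ and stop if $i=K$, and otherwise set $i\leftarrow i+1$ and $x\leftarrow h$.
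>    - If the arm was not dropped, set $x\leftarrow x'$.
> 3. Reject $H_0$ and return arm $i$.

**Theorem 1 (Power formula).** *Let $K,m,n\ge1$, and put $\bar\Delta=z_\alpha\sigma_{\rm pool}+\zeta_\beta\sigma_{\rm arm}$.*

*(a) Algorithm 1 is an $(\alpha,\beta,\bar\Delta)$-test with split budget $(m,n+K)$. If $H_{\bar\Delta}$ holds and no treatment mean lies in $(\mu_0,\mu_0+\bar\Delta)$, then with probability at least $1-\alpha-\beta$ it returns an arm with mean at least $\mu_0+\bar\Delta$.*

*(b) Every $(\alpha,\beta,\Delta)$-test with split budget $(m,n)$ satisfies*
$$\Delta\ \ge\ z_\alpha\,\sigma_{\rm pool}+z_\beta\,\sigma_{\rm arm}.\tag{2}$$

*(c) As $\alpha\beta\to0$, every such test satisfies $\Delta\ge(1-o(1))\bar\Delta$, uniformly in $K$, $m$ and $n$.*

The proof is in Section 5.1. Comparing (1) with (2) shows what adaptivity buys. The standard error multiplying $z_\alpha$ becomes that of a two-armed test, with no dependence on $K$ and no multiplicity correction. The one multiplying $z_\beta$ is unchanged. A best-arm discovery in the sense of [1] requires a rejection, so the lower bounds also apply to that notion of power.

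### 3.2 Letting the control share adapt

Let $M^*(\alpha,\beta,\Delta)$ be the smallest budget of an $(\alpha,\beta,\Delta)$-test, with no restriction on the split. Define
$$w_K=\frac{\sqrt K+3}{4\sqrt K+4},\qquad C_K=\frac1{4w_K(1-w_K)}<\frac43 .$$

**Theorem 2 (Optimal truncation time).**

*(a) For all $K,\alpha,\beta,\Delta$,*
$$\frac{\big(2z_\alpha+(1+\sqrt K)(z_\beta-1)_+\big)^2}{\Delta^2}\ \le\ M^*\ \le\ C_K\frac{\big(2z_\alpha+(1+\sqrt K)\zeta_\beta\big)^2}{\Delta^2}+K+2 .\tag{3}$$
*Algorithm 1 with control share $w_K$ achieves the upper bound.*

*(b) For fixed $K,\alpha,\Delta$, as $\beta\to0$,*
$$\Delta\sqrt{M^*}=(1+\sqrt K)\big(z_\beta+K^{-1/4}z_\alpha\big)+o(1).$$

The proof is in Section 5.2. We have $C_2<1.01$, $C_4=36/35$ and $C_9=16/15$, so for small $\beta$ little is lost by fixing the control share in advance.

Dunnett's test with the square-root rule needs $\Delta\sqrt M=(1+\sqrt K)(z_\beta+c_\alpha)$, where $c_\alpha\ge z_\alpha$. By part (b), optimal sampling replaces $c_\alpha$ by $K^{-1/4}z_\alpha$. This effective critical value *decreases* with the number of treatments.

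### 3.3 Beyond Gaussian rewards

Suppose now that the baseline is known, so that only treatments are pulled. Rewards come from a regular one-parameter natural exponential family $(P_x)$, indexed by its mean, with Kullback–Leibler divergence $d(x,x')$. Fix means $\mu_-<\mu_+$. Under the null, every arm has mean at most $\mu_-$. Under the alternative, some arm has mean at least $\mu_+$. Let $n_K(\alpha,\beta)$ be the smallest budget that achieves errors $\alpha$ and $\beta$.

**Theorem 3 (Reduction to one arm).** *Let $y^\circ\in(\mu_-,\mu_+)$ and $n^\circ$ be defined by*
$$n^\circ=\frac{\log(1/\alpha)}{d(y^\circ,\mu_-)}=\frac{K\log(1/\beta)}{d(y^\circ,\mu_+)} .$$
*As $\beta\to0$, we have $n_K(\alpha,\beta)/n^\circ\to1$, uniformly in $K\ge1$ and $\alpha\le1/2$. In particular,*
$$n_K(\alpha,\beta)\sim n_1(\alpha,\beta^K).$$

The proof is in Section 5.3. The theorem gives the entire trade-off between the two error exponents. For comparison, a deterministic allocation needs at least $Kn_1(\alpha,\beta)\sim n_1(\alpha^K,\beta^K)$ samples. The test that we construct for Bernoulli rewards keeps its guarantees for arbitrary rewards in $[0,1]$.

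### 3.4 When can a bandit dominate an A/B/n test?

Algorithm 1 is tuned to one point of the power curve. We now ask whether the whole power function can be improved.

A *max test* with allocation $r=(r_0,\dots,r_K)$ pulls arm $i$ exactly $r_i\ge1$ times and accepts when $\widehat\mu_i-\widehat\mu_0\le c_i$ for all $i\ge1$. The thresholds $c_i\in\mathbb R$ are chosen so that the test rejects with probability $\alpha$ when all the means are equal. Dunnett's test is an example.

We call a max test *dominated* if some level-$\alpha$ bandit test with the same budget is at least as powerful at every $\mu\notin H_0$, and more powerful at some such $\mu$. Write $\|r\|_p=(\sum_{i\ge1}r_i^p)^{1/p}$, omitting the control.

**Theorem 4 (Admissible allocations).**

*(a) If*
$$\|r\|_2\ \le\ r_0\ \le\ \|r\|_1,\tag{4}$$
*then no max test with allocation $r$ is dominated. A level-$\alpha$ bandit test with the same budget that is never less powerful must almost surely make the same decision.*

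*(b) If (4) fails, there is an integer $L_0$ such that, for every integer $L>L_0$, every max test with allocation $Lr$ is dominated by a two-stage test. For $r=(1,\dots,1)$ and $K\ge2$, one can take $L_0=5$.*

The proof is in Section 5.4. Thus the balanced A/B/n test is dominated as soon as it has six samples per arm. The square-root rule is the left endpoint of (4), and no bandit dominates it.

Part (a) carries the admissibility argument of Birnbaum [11] and Stein [12] over to adaptive sampling. The obstruction occurs at large effects, so it is compatible with the gains in Theorem 1. Part (b) is an existence result, and the improvement that it constructs is small.

### 3.5 Truncated bandit tests interacting with online FDR

Consider a sequence of experiments, each using fresh samples. Let $R_j$ indicate a rejection in experiment $j$, and let $\alpha_j\in(0,1/2]$ depend on the past.

**Corollary 1.** *Run each experiment with Algorithm 1, tuned as in Theorem 2(a) at level $\alpha_j$. Its sample size never exceeds the right side of (3). Given the past, it rejects with probability at most $\alpha_j$ under $H_0$, and at least $1-\beta$ under $H_\Delta$. If $\alpha_j\le\alpha g_j(1+\sum_{l<j}R_l)$ for constants $g_j$ with $\sum_jg_j\le1$, as in the LOND rule [13], then the FDR is at most $\alpha$ after any number of experiments.*

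The first claims restate Theorem 2(a). For the last, the false discovery proportion is at most $\sum_{j\text{ null}}R_j/(1+\sum_{l<j}R_l)$, and the $j$-th term has expectation at most $\alpha g_j$.

The conditional level guarantee is also the property used in [1] for mFDR control. To allow early rejection under continuous monitoring, one can run Algorithm 1 at level $\alpha_j/2$ and spend the other half on any always-valid $p$-value.

## 4 Numerical illustration

The table evaluates the formulas at $\alpha=10^{-4}$ and $\beta=0.05$. Budgets are in units of $\Delta^{-2}$ and omit the additive term $K+2$.

| $K$ | Bonferroni with the square-root rule | Necessary for any deterministic allocation | Sufficient for Algorithm 1 |
|---|---|---|---|
| 4 | 292 | 258 | 225 |
| 9 | 554 | 460 | 317 |
| 25 | 1344 | 1035 | 551 |

At this $\beta$ our upper and lower bounds are still some distance apart, since $\zeta_\beta\approx2.45$ and $z_\beta\approx1.64$. Even so, the guarantee for Algorithm 1 beats every deterministic allocation.

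## 5 Proofs

Throughout, $A$ is the event that the test accepts, and $N_i$ is the number of pulls of arm $i$.

### 5.1 Proof of Theorem 1

#### 5.1.1 Proof of part (a)

We use two standard facts. A Brownian motion with drift $c$ started at $h>0$ hits zero with probability $\min\{1,e^{-2hc}\}$. A Brownian bridge of unit length from $x>0$ to $x'$ hits zero with probability $\min\{1,e^{-2xx'}\}$.

Condition on $\xi=\widehat\mu_0-\mu_0\sim N(0,1/m)$. Let $B_1,\dots,B_K$ be independent Brownian motions, and let $\tau_i\in(0,\infty]$ be the first zero of
$$h+B_i(t)+(\mu_i-\mu_0-\xi-\gamma)t .$$
By the second fact, we may realize the algorithm so that arm $i$ is dropped after $\lceil\tau_i\rceil$ pulls. A rejection means that $\sum_i\lceil\tau_i\rceil>n+K$, which implies $\sum_i\tau_i>n$.

Under $H_0$, each $\tau_i$ is largest when $\mu_i=\mu_0$. In that case, by the strong Markov property, $\sum_i\tau_i$ is distributed as the first zero of $Kh+B(t)-(\xi+\gamma)t$ for a single Brownian motion $B$. Hence
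$$\mathbb P\Big(\sum_i\tau_i>n\Big)\le\mathbb P\Big(\frac{B(n)}n-\xi>\gamma-\frac{Kh}n\Big)=\alpha,\tag{5}$$
because $B(n)/n-\xi\sim N(0,\sigma_{\rm pool}^2)$.

If $\mu_i\ge\mu_0+\bar\Delta$, acceptance requires $\tau_i<\infty$. By the first fact,
$$\mathbb P(\tau_i<\infty)\le\mathbb E\,e^{-2h(\bar\Delta-\gamma-\xi)}=\exp\big(-2h\zeta_\beta\sigma_{\rm arm}+2h^2\sigma_{\rm arm}^2\big)=e^{-\zeta_\beta^2/2}=\beta .$$

For the last claim, let $i$ be the first arm with $\mu_i\ge\mu_0+\bar\Delta$. All earlier arms have mean at most $\mu_0$. By (5), with probability at least $1-\alpha$ they are all dropped within $n+K-1$ pulls. With probability at least $1-\beta$, arm $i$ is never dropped. ∎

#### 5.1.2 An averaging lemma

Let $\mathbb P^y$ be the law under which the control has mean $0$ and *every* treatment has mean $y$. Let $N_T=\sum_{i\ge1}N_i$. Let $W_0$ and $W_T$ be the sums of the control rewards and of the treatment rewards, each centered under $\mathbb P^y$.

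**Lemma 1.** *If $p+q=\Delta-y$, then every $(\alpha,\beta,\Delta)$-test satisfies*
$$\beta\ \ge\ \mathbb E^y\Big[\mathbf 1_A\exp\Big(-pW_0-\frac{p^2N_0}2+\frac{qW_T}K-\frac{q^2N_T}{2K}\Big)\Big].$$

*Proof.* Lower the control mean by $p$ and raise the mean of arm $i$ by $q$. The resulting point lies in $H_\Delta$. Its likelihood ratio against $\mathbb P^y$ is
$$\Lambda_i=\exp\big(-pW_0-p^2N_0/2+qW_i-q^2N_i/2\big),$$
where $W_i$ is the centered reward sum of arm $i$. Thus $\beta\ge\mathbb E^y[\mathbf 1_A\Lambda_i]$ for each $i$. Average over $i$, and bound the arithmetic mean of the $\Lambda_i$ below by their geometric mean. ∎

Averaging over the location of the good arm is also used in [6, 7]. Here it is done at a point between the two hypotheses, which lets us bound both errors at once.

When all treatments have the same mean, we may draw the control rewards from one i.i.d. sequence and all the treatment rewards from another. We use this representation below.

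#### 5.1.3 Proof of parts (b) and (c)

By adding pulls that are ignored, assume that $N_0=m$ and $N_T=n$. Under $\mathbb P^y$, the variable $Z=(W_T/n-W_0/m)/\sigma_{\rm pool}$ is then standard normal.

Let $y\ge0$. The null point with all means equal to $ny/(m+n)$ has likelihood ratio $\exp(-yZ/\sigma_{\rm pool}-y^2/(2\sigma_{\rm pool}^2))$ against $\mathbb P^y$. The Neyman–Pearson lemma gives
$$\mathbb P^y(A)\ge\Phi(z_\alpha-y/\sigma_{\rm pool}).\tag{6}$$
Since $\mathbb P^\Delta(A)\le\beta\le1/2$, it follows that $\Delta\ge z_\alpha\sigma_{\rm pool}$.

Fix $u\in[0,z_\alpha]$ and set
$$y=(z_\alpha-u)\sigma_{\rm pool},\qquad \delta=\frac{\Delta-y}{\sigma_{\rm arm}}\ge0,\qquad \rho=\frac{\sigma_{\rm pool}}{\sigma_{\rm arm}}\le1 .$$
Apply Lemma 1 with $p=\delta/(m\sigma_{\rm arm})$ and $q=\delta K/(n\sigma_{\rm arm})$. The exponent becomes $\rho\delta Z-\delta^2/2$, which is nondecreasing in $Z$. By (6) we have $\mathbb P^y(A)\ge\Phi(u)$, and therefore
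$$\beta\ \ge\ e^{-\delta^2/2}\,\mathbb E\big[\mathbf 1\{Z\le u\}\,e^{\rho\delta Z}\big].\tag{7}$$

For (b), take $u=0$. On $\{Z\le0\}$ we have $e^{\rho\delta Z}\ge e^{\delta Z}$, so (7) gives $\beta\ge\Phi(-\delta)$. Thus $\delta\ge z_\beta$, which is (2).

For (c), by passing to subsequences it suffices to treat two cases. If $\beta\to0$, use (2) and $z_\beta/\zeta_\beta\to1$. If $\beta$ is bounded away from zero and $\alpha\to0$, take $u=\sqrt{z_\alpha}$. The expectation in (7) equals $e^{\rho^2\delta^2/2}\Phi(u-\rho\delta)$, so $\beta\ge e^{-\delta^2/2}\Phi(u-\delta)$. As $u\to\infty$, this forces $\delta\ge\zeta_\beta-o(1)$. Hence
$$\Delta\ge(z_\alpha-\sqrt{z_\alpha})\sigma_{\rm pool}+(\zeta_\beta-o(1))\sigma_{\rm arm}=(1-o(1))\bar\Delta .\qquad∎$$

### 5.2 Proof of Theorem 2

#### 5.2.1 Upper bounds

Take $m=\lceil wM_0\rceil$ and $n=\lceil(1-w)M_0\rceil$. Algorithm 1 then uses at most $M_0+K+2$ pulls, and
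$$\bar\Delta\sqrt{M_0}\ \le\ \frac{z_\alpha+\zeta_\beta\sqrt{1+(K-1)w}}{\sqrt{w(1-w)}} .$$
Choose $M_0$ so that $\Delta\sqrt{M_0}$ equals the right side. For $w=w_K$ we have $1+(K-1)w=(1+\sqrt K)^2/4$, which gives the upper bound in (a). For $w=w_*:=1/(1+\sqrt K)$, the right side is $(1+\sqrt K)(\zeta_\beta+K^{-1/4}z_\alpha)$, which gives the upper bound in (b).

#### 5.2.2 Lower bound in part (a)

Assume that the test makes exactly $M$ pulls. Under $\mathbb P^y$, the variable $Z=(W_T-W_0)/\sqrt M$ is standard normal, because it sums Gaussian noises with predictable signs. The null point with all means $y/2$ has likelihood ratio $\exp(-y\sqrt MZ/2-y^2M/8)$. As in (6),
$$\mathbb P^y(A)\ge\Phi(z_\alpha-y\sqrt M/2)\qquad\text{for }y\ge0 .$$
Take $y=2z_\alpha/\sqrt M$. As before, $\Delta\ge y$ and $\pi:=\mathbb P^y(A)\ge1/2$.

Apply Lemma 1 with $p=(\Delta-y)/(1+\sqrt K)$ and $q=p\sqrt K$, and put $\delta=p\sqrt M$. The exponent is $V-\delta^2/2$, where $V=-pW_0+pW_T/\sqrt K$ has mean zero and variance at most $\delta^2$. By the Cauchy–Schwarz inequality,
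$$\mathbb E^y[V\mid A]\ge-\delta\sqrt{(1-\pi)/\pi}\ge-\delta .$$
Jensen's inequality now gives
$$\beta\ge\tfrac12e^{-\delta-\delta^2/2}\ge\tfrac12e^{-(\delta+1)^2/2}\ge\Phi(-\delta-1).$$
Thus $\delta\ge(z_\beta-1)_+$. Since $\Delta\sqrt M=2z_\alpha+(1+\sqrt K)\delta$, the bound follows. ∎

#### 5.2.3 Lower bound in part (b)

Consider a test that makes exactly $M=M^*$ pulls. Put
$$\eta=\frac{z_\alpha}{\sqrt{w_*(1-w_*)}}=(1+\sqrt K)K^{-1/4}z_\alpha,\qquad y=\frac{\eta}{\sqrt M},\qquad D=\Delta\sqrt M-\eta .$$
The bounds already proved give $w_*D=\zeta_\beta+O(1)$. We must show that $w_*D\ge\zeta_\beta-o(1)$.

Let $w=N_0/M$ be the random control share. Under $\mathbb P^y$ we may write $W_0=\sqrt MB_0(w)$ and $W_T=\sqrt MB_1(1-w)$ for independent Brownian motions $B_0,B_1$. For $s\in(0,1)$, Lemma 1 with $p=sD/\sqrt M$ reads
$$\beta\ge\mathbb E^y\big[\mathbf 1_A\exp\big(DG_s(w)-D^2f(s,w)/2\big)\big],\tag{8}$$
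where
$$G_s(x)=\frac{1-s}KB_1(1-x)-sB_0(x),\qquad f(s,x)=s^2x+\frac{(1-s)^2(1-x)}K .$$

*Step 1: acceptance forces $w$ to be close to $w_*$.* We have $f(w_*,x)=w_*^2$ for every $x$, and $\partial_sf(w_*,x)$ is a positive constant times $x-w_*$. Fix a small $\varepsilon>0$. For $s$ slightly below $w_*$, there is $c>0$ such that $f(s,x)\le w_*^2-c$ for all $x\in[w_*+\varepsilon,1]$.

Since $\log(1/\beta)=w_*^2D^2/2+O(D)$, inequality (8) gives, for each fixed $C$,
$$\mathbb P^y\big(A,\ w\ge w_*+\varepsilon,\ \sup_x|G_s(x)|\le C\big)\le e^{-cD^2/2+O(D)}\to0 .$$
Let $C\to\infty$, and argue symmetrically for $w\le w_*-\varepsilon$. With $A_\varepsilon=A\cap\{|w-w_*|\le\varepsilon\}$, we obtain $\mathbb P^y(A\setminus A_\varepsilon)\to0$.

*Step 2: a lower bound on $\mathbb P^y(A_\varepsilon)$.* Consider the null point with all means $(1-w_*)y$. Its likelihood ratio against $\mathbb P^y$ has second moment at most $e^{\eta^2}$. By Step 1 and the Cauchy–Schwarz inequality, it gives $A_\varepsilon$ probability at least $1-\alpha-o(1)$.

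Apart from external randomness, $A_\varepsilon$ depends only on the first $(w_*+\varepsilon)M$ control rewards and the first $(1-w_*+\varepsilon)M$ treatment rewards. On these rewards, the two laws differ by a Gaussian shift of squared length at most $z_\alpha^2+\varepsilon\eta^2$. By the Neyman–Pearson lemma,
$$\liminf_{\beta\to0}\mathbb P^y(A_\varepsilon)\ge\Phi\Big(z_\alpha-\sqrt{z_\alpha^2+\varepsilon\eta^2}\Big).$$
The right side tends to $1/2$ as $\varepsilon\to0$.

*Step 3: conclusion.* Fix $\varepsilon'>0$. The process $G_{w_*}$ is continuous, its law does not depend on $\beta$, and $G_{w_*}(w_*)$ is a centered normal variable. So as $\varepsilon\to0$, the probability that $G_{w_*}$ goes below $-\varepsilon'$ on $[w_*-\varepsilon,w_*+\varepsilon]$ tends to a number smaller than $1/2$.

For small $\varepsilon$, the event $A_\varepsilon\cap\{G_{w_*}(w)\ge-\varepsilon'\}$ therefore eventually has probability at least some $c'>0$. Then (8) with $s=w_*$ gives $\beta\ge c'\exp(-\varepsilon'D-w_*^2D^2/2)$. Hence $w_*D\ge\zeta_\beta-\varepsilon'/w_*-o(1)$. Since $\varepsilon'$ was arbitrary, the proof is complete. ∎

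### 5.3 Proof of Theorem 3

Write $a=\log(1/\alpha)$ and $b=\log(1/\beta)$. It suffices to consider sequences with $b\to\infty$ and $a/(a+Kb)\to\lambda\in[0,1]$. Then $y^\circ$ converges to the point $y_\lambda\in[\mu_-,\mu_+]$ at which $d_\pm:=d(y_\lambda,\mu_\pm)$ satisfy $d_-/(d_-+d_+)=\lambda$. We must show that
$$\frac{n_K(\alpha,\beta)}{a+Kb}\to\frac1{d_-+d_+}.\tag{9}$$

*Upper bound.* Fix $y\in(\mu_-,\mu_+)$. Visit the arms in turn, and drop an arm once the product $\Lambda_t$ of the ratios $dP_y/dP_{\mu_+}$ over its first $t$ rewards reaches $1/\beta$. Accept if all arms are dropped within the budget.

The ratio is decreasing in the reward, so $\Lambda_t$ is a supermartingale for an arm with mean at least $\mu_+$. By Ville's inequality, such an arm is dropped with probability at most $\beta$.

Let $\theta_-<\theta_y<\theta_+$ be the natural parameters, and put
$$s=\frac{\theta_y-\theta_-}{\theta_+-\theta_y},\qquad \kappa=d(y,\mu_-)+s\,d(y,\mu_+).$$
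Direct calculation gives $\mathbb E\Lambda_1^{-s}=e^{-\kappa}$ at mean $\mu_-$, and the expectation is smaller at smaller means. By Markov's inequality, the dropping time $\tau$ of a null arm satisfies $\mathbb P(\tau>t)\le e^{sb-\kappa t}$ for integers $t$. So $\tau$ is stochastically smaller than $1+(sb+E)/\kappa$, where $E$ is standard exponential.

A sum of $K$ independent standard exponentials exceeds $K+\sqrt{2Ka}+a$ with probability at most $e^{-a}$ [14, Lemma 1]. Hence
$$n_K(\alpha,\beta)\le K+1+\frac{sKb+a+K+\sqrt{2Ka}}\kappa .$$
Since $K+\sqrt{Ka}=o(a+Kb)$, the upper limit of the ratio in (9) is at most $(\lambda+s(1-\lambda))/\kappa$.

If $0<\lambda<1$, this bound equals $1/(d_-+d_+)$ at $y=y_\lambda$. If $\lambda=0$, it is at most $1/d(y,\mu_+)$, and we let $y\downarrow\mu_-$. If $\lambda=1$, it is at most $1/d(y,\mu_-)$, and we let $y\uparrow\mu_+$.

This argument uses only upper bounds on moment generating functions. By convexity, the Bernoulli bounds hold for all rewards in $[0,1]$ with the same mean.

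*Lower bound.* Consider a test that makes exactly $n$ pulls, and let every arm have mean $y_\lambda$. Let $S_\pm$ be the sum of $\log(dP_{y_\lambda}/dP_{\mu_\pm})$ over all the rewards. The summands are i.i.d. By Chebyshev's inequality, each of the events $\{S_\pm\le nd_\pm+C\sqrt n\}$ has probability at least $3/4$ for a constant $C$.

If $\mathbb P(A)\ge1/2$, raise one arm to $\mu_+$ and average over that arm as in Lemma 1. This gives $\beta\ge\mathbb E[\mathbf 1_Ae^{-S_+/K}]$, and so
$$K(b-\log4)\le nd_++C\sqrt n .$$
If $\mathbb P(A)\le1/2$, lower all the arms to $\mu_-$. This gives $\alpha\ge\mathbb E[\mathbf 1_{A^c}e^{-S_-}]$, and so
$$a-\log4\le nd_-+C\sqrt n .$$

For $0<\lambda<1$, either inequality yields the lower bound in (9). For $\lambda=0$, the configuration is null, so the first inequality holds and suffices. For $\lambda=1$, the configuration is an alternative, so the second holds and suffices. ∎

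### 5.4 Proof of Theorem 4

#### 5.4.1 Proof of part (a)

Run both tests on one table of rewards, with one row for each arm. Let $\mathbb P_0$ be the law with all means zero, and let $S_i$ be the bandit's reward sum on arm $i$. For a nonzero $a\in[0,\infty)^K$, define
$$v_i=\frac{a_i}{r_i}\ \ (i\ge1),\qquad v_0=-\frac{\sum_ia_i}{r_0},\qquad q=\sum_{i\ge0}r_iv_i^2 .$$
For $t>0$ and $s\in\mathbb R$, the means $\mu_i=t(v_i+s)$ lie outside $H_0$.

The acceptance probability of the max test at these means does not depend on $s$. At $s=0$, the likelihood ratio of its data is $\exp\big(t\sum_ia_i(\widehat\mu_i-\widehat\mu_0)-t^2q/2\big)$. So it accepts with probability at most $\exp(t\langle a,c\rangle-t^2q/2)$. A bandit test that is never less powerful must therefore satisfy
$$\mathbb E_0\Big[\mathbf 1_A\exp\Big(t\Big(\sum_i(v_i+s)S_i-\langle a,c\rangle\Big)+\frac{t^2}2\Big(q-\sum_iN_i(v_i+s)^2\Big)\Big)\Big]\le1 .\tag{10}$$
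Let $t\to\infty$ and apply Fatou's lemma for each rational $s$. Almost surely on $A$,
$$\sum_{i\ge0}N_i(v_i+s)^2\ge q\qquad\text{for all }s.\tag{11}$$
If equality holds at $s=0$, then $s=0$ minimizes the left side, so $\sum_iN_iv_i=0$.

Put $d_i=N_i-r_i$. The budget gives $\sum_{i\ge0}d_i\le0$. Taking $s=0$ in (11), first with $a$ the $i$-th unit vector and then with $a=(r_1,\dots,r_K)$, we obtain
$$d_i+d_0\,r_i^2/r_0^2\ge0\quad(i\ge1),\tag{12}$$
$$\sum_{i\ge1}d_i+d_0\,\|r\|_1^2/r_0^2\ge0 .\tag{13}$$
There are three cases.

- Suppose that $d_0>0$. Since $\|r\|_2\le r_0$, the left sides of (12) sum to at most $\sum_{i\ge0}d_i\le0$, so each is zero. The equality condition gives $N_i/r_i=N_0/r_0>1$ for every $i$, which exceeds the budget.
- Suppose that $d_0<0$. Since $r_0\le\|r\|_1$, the left side of (13) is at most $\sum_{i\ge0}d_i\le0$, so it is zero. The equality condition gives $\sum_{i\ge1}d_i=d_0\|r\|_1/r_0<0$, which contradicts (13).
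- Hence $d_0=0$. Then (12) and the budget force every $d_i$ to be zero.

So $N=r$ almost surely on $A$. Now (10), with $s=0$ and $a$ the $i$-th unit vector, forces $\widehat\mu_i-\widehat\mu_0\le c_i$ almost surely on $A$.

Up to a null set, $A$ is thus contained in the acceptance event of the max test. That event has $\mathbb P_0$-probability $1-\alpha\le\mathbb P_0(A)$, so the two events coincide almost surely. The same holds under every $\mu$, because all laws of the finite table are equivalent. ∎

#### 5.4.2 Proof of part (b)

Write $\theta_i=\mu_i-\mu_0$. Under an allocation $r$, the vector $(\widehat\mu_i-\widehat\mu_0)_{i\ge1}$ has law $N(\theta,\Sigma(r))$, where
$$\Sigma(r)=\operatorname{diag}(1/r_i)+\mathbf 1\mathbf 1^\top/r_0 .$$

*Step 1: a better allocation.* We find $r'$ with the same total as $r$, and a positive definite matrix $\Gamma$, such that
$$\Sigma(r')+\Gamma\ \text{ has the same diagonal as }\Sigma(r)\text{ and no larger off-diagonal entries.}\tag{14}$$

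If $r_0<\|r\|_2$, take $r_0'=r_0+t$ and $r_i'=r_i-tr_i^2/\|r\|_2^2$. At $t=0$, each diagonal entry of $\Sigma(r')$ has derivative $\|r\|_2^{-2}-r_0^{-2}<0$. The off-diagonal entries also decrease. So a diagonal $\Gamma$ works for small $t>0$.

If $r_0>\|r\|_1$, take $r_0'=r_0-t$ and $r_i'=r_i(1+t/\|r\|_1)$. For $a\ne0$, the derivative of $a^\top\Sigma(r')a$ at $t=0$ is
$$\frac{(\sum_ia_i)^2}{r_0^2}-\frac1{\|r\|_1}\sum_i\frac{a_i^2}{r_i},$$
which is negative by the Cauchy–Schwarz inequality. So $\Gamma=\Sigma(r)-\Sigma(r')$ works for small $t>0$.

Choose $t$ rational, and choose $L_0$ so that $L_0r'$ is integral. In the balanced case take $L_0=5$ and $L_0r'=(5+K,4,\dots,4)$, which works because $1/(5+K)+1/4<2/5$ for $K\ge2$. Put $\Sigma=\Sigma(L_0r)$ and $\Sigma'=\Sigma(L_0r')$, and rescale $\Gamma$ accordingly. Let $T\sim N(\theta,\Sigma)$ and $T'\sim N(\theta,\Sigma')$.

*Step 2: a better second stage.* Inequalities between vectors are coordinatewise. Define
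$$\mathcal B_J=\{b\in\mathbb R^K:\ |b_1|\le1,\ b_i\ge J\text{ for }i\ge2\}.$$

**Lemma 2.** *For large $J$ there are functions $\varphi_b:\mathbb R^K\to[0,1]$, jointly continuous in $b\in\mathcal B_J$ and their argument, such that*
$$\mathbb E_\theta\varphi_b(T')\ge\mathbb P_\theta(T\not\le b)\qquad\text{for all }\theta,$$
*with equality if and only if $\theta=0$.*

*Proof.* Let $\xi\sim N(0,\Gamma)$ be independent of $T'$, and put
$$\varphi^0_b(x)=\mathbb P(x+\xi\not\le b),\qquad e_b(\theta)=\mathbb E_\theta\varphi_b^0(T')-\mathbb P_\theta(T\not\le b).$$
Slepian's inequality [15] states that lowering the covariances of a Gaussian vector, with its means and variances fixed, does not increase the probability of a lower orthant. So $e_b\ge0$ by (14).

The first coordinates of $T$ and $T'+\xi$ have the same law. Hence $e_b$ is a difference of two Gaussian probabilities of a subset of $\{x:\max_{i\ge2}x_i>J\}$. Differentiating the densities shows that $e_b$ and its first two derivatives tend to zero as $J\to\infty$, uniformly over $b\in\mathcal B_J$ and $|\theta|\le1$. Also, since $\Gamma$ is positive definite, there is $\kappa>0$ such that $\kappa\le\varphi_b^0\le1-\kappa$ on the unit ball for all $b\in\mathcal B_1$.

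We now cancel the excess at $\theta=0$. Let $g\ge0$ be a nonzero smooth function supported in the unit ball, and let $p_0$ be the $N(0,\Sigma')$ density. For a polynomial $Q$, put $\psi_Q=(Q(-\Sigma'\nabla)g)/p_0$. Integration by parts gives
$$\mathbb E_\theta\psi_Q(T')=Q(\theta)G(\theta),\qquad\text{where } G(\theta):=\mathbb E_\theta\psi_1(T')>0 .$$
Let $f=e_b/G\ge0$, and take
$$Q(\theta)=\eta|\theta|^2-f(0)-\langle\nabla f(0),\theta\rangle .$$

First choose $\eta>0$ so small that the quadratic term contributes at most $\kappa/2$ to $\sup|\psi_Q|$. Then choose $J\ge1$ so large that the affine terms also contribute at most $\kappa/2$, and that $f(0)$, $|\nabla f(0)|$ and $\sup_{|\theta|\le1}\|\nabla^2f(\theta)\|$ are all at most $\eta/4$.

The function $\varphi_b=\varphi_b^0+\psi_Q$ then takes values in $[0,1]$, and
$$\mathbb E_\theta\varphi_b(T')-\mathbb P_\theta(T\not\le b)=G(\theta)\big(f(\theta)+Q(\theta)\big).$$
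This vanishes at $\theta=0$. Moreover $f+Q\ge\eta|\theta|^2/2$ everywhere. For $|\theta|\le1$ this follows from Taylor's theorem, and for $|\theta|\ge1$ from $f\ge0$. ∎

*Step 3: the dominating test.* First sample the allocation $(L-L_0)r$, and let $U$ be the resulting vector of contrasts. The max test would finish with the allocation $L_0r$, observe $T$, and accept exactly when
$$T\le b(U):=\frac{Lc-(L-L_0)U}{L_0}.$$
If $b(U)\in\mathcal B_J$, then with probability $\varepsilon$ we instead finish with the allocation $L_0r'$, observe $T'$, and reject with probability $\varphi_{b(U)}(T')$. In all other cases we finish as planned.

Let $\pi(\theta)$ be the rejection probability of the max test. The new test has rejection probability $\pi(\theta)+\varepsilon H(\theta)$, where $H$ does not depend on $\varepsilon$. Since $U$ has full support, Lemma 2 gives $H(0)=0$ and $H>0$ elsewhere. So the new test is strictly more powerful at every alternative.

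It remains to check the level. The function $H$ is a difference of two rejection probabilities based on finitely many Gaussian samples, so it is bounded and Lipschitz. Hence $H(\theta)\le C\min\{|\theta|,1\}$.

If $\theta\le0$, some coordinate is at most $-|\theta|/\sqrt K$. All partial derivatives of $\pi$ are continuous and positive, so $\pi(\theta)\le\alpha-c'\min\{|\theta|,1\}$ for some $c'>0$. Taking $\varepsilon=\min\{1,c'/C\}$ gives level $\alpha$ throughout $H_0$. ∎

## 6 Discussion

A fixed allocation pays for both error probabilities on every arm. An optimal bandit test pays for the significance level once, and for the miss probability on every arm. This gives a precise reason to combine bandits with online FDR control, as proposed in [1]: the cost that adaptive sampling reduces is the cost of a small $\alpha_j$. The replacement is not free, however, since a test allocated by the square-root rule cannot be improved at all alternatives at once.

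Several questions remain. When the control share may adapt and the two terms in (3) are comparable, we have determined the leading constant only up to the factor $C_K$. Our upper bounds concern detection, and they guarantee a good returned arm only under the gap condition of Theorem 1(a). A sharp formula for the best-arm discovery rate would be a natural next step. Finally, Algorithm 1 samples the arms one after another, so it relies on means that are stable over time. It would be useful to know what requiring concurrent controls costs.
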